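# A Sharp Threshold for Individual Parity with Independent Seeding in the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, D'Angelo, and Ghobadi proposed to maximize influence subject to ex-ante demographic parity, with nodes seeded independently. They showed that, when every individual forms a community, seeding nobody can be the only feasible solution. We ask how much influence a network can carry before such individual parity breaks down. For the Independent Cascade model, we prove a sharp threshold in $\Delta$, the largest total probability of the edges entering a node.

If $\Delta\le1$, as in the weighted cascade model, then for every $\gamma\in[0,1)$ some seeding reaches each node with probability exactly $\gamma$. It is unique if no cycle consists of probability-one edges. A randomized algorithm respects the budget and is within a factor $1-\varepsilon$ in both spread and parity. Its running time is polynomial in the input size, $1/\varepsilon$, and $1/\rho$, where every edge probability is $1$ or at most $1-\rho$.

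For every $\eta>0$, existence and uniqueness can fail when $\Delta\le1+\eta$. Moreover, unless $\mathrm P=\mathrm{NP}$, the spread then cannot be approximated within any factor, even if parity may be violated by a constant factor that depends on $\eta$.

## 1 Introduction

Influence maximization asks for a small set of seeds from which information reaches a large part of a social network [KKT15]. Efficient seed sets may serve some people much better than others, and several fairness notions have been proposed in response. Becker, D'Angelo, and Ghobadi [BDG23] study a particularly strict one, *demographic parity*, under which all communities must have the same expected coverage. In their problem $\mathrm{iIM}^{\mathrm{dp}}$, each node $v$ becomes a seed independently with a chosen probability $x_v$, and the expected number of seeds is at most $k$.

The most demanding case is that of singleton communities, which we call *individual parity*. A seeding that satisfies it has demographic parity for every community structure at once, so it can be used without knowing anyone's group. The evidence in [BDG23] on this case is discouraging. Their Lemma 3.3 gives an instance whose only feasible solution is $x=0$. In their experiments on random networks with singleton communities, the algorithms return zero coverage when perfect parity is required.

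Individual parity is a system of $n$ polynomial equations in $n$ seeding probabilities and one common coverage level. One might hope for a curve of solutions that can be followed until the budget runs out. But the solutions have to be nonnegative, and on a network with cycles the equations cannot be solved one node at a time. When is there such a curve? Does it contain all solutions, and can it be followed efficiently?

### 1.1 Our contribution

We answer these questions for the Independent Cascade (IC) model with singleton communities, in terms of the *in-weight* $\Delta=\max_v\sum_u w_{uv}$. The weighted cascade model [KKT15] sets $w_{uv}$ to the inverse in-degree of $v$ and has $\Delta=1$.

In Section 3 we prove that, for $\Delta\le1$, every coverage level $\gamma<1$ is attained by a fair seeding. This seeding is unique apart from a trivial ambiguity on cycles of probability-one edges. No node's seeding probability decreases as $\gamma$ grows. The main step is a stability estimate: two seedings that are almost fair at the same level are almost equal.

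In Section 4 we show that the constant $1$ cannot be increased. For every $\eta>0$, it is NP-hard to decide whether an instance with $\Delta\le1+\eta$ has a nonzero feasible solution. The hardness tolerates a small constant violation of parity.

In Section 5 we give a randomized $(1-\varepsilon,1-\varepsilon)$-approximation for $\Delta\le1$. It is fully polynomial when all edge probabilities other than $1$ are at most $1-1/\mathrm{poly}(n)$, and in particular on every weighted cascade network. The hard instances meet this condition on the probabilities too.

### 1.2 Related Work

The closest work is [BDG23]. For arbitrary communities, it shows that $\mathrm{iIM}^{\mathrm{dp}}$ is hard to approximate beyond $1-1/e$. That reduction has a single community, so its parity constraint is vacuous. The paper also states a $(1-1/e,1-1/e)$ guarantee, up to sampling error, for an algorithm based on linear programming. Our proofs use neither result.

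Fish et al. [FBB+19] maximize the minimum probability of reaching an individual. Becker et al. [BDGG22] introduce randomized seeding for the maximin criterion and obtain a factor $1-1/e$ up to an additive error. Parity between groups also appears in [SC19, FBG20].

Our equations resemble the equilibrium conditions of public goods games, where each player supplies what the neighbors do not. Bramoullé, Kranton, and D'Amours [BKD14] give a spectral condition for uniqueness in such games. Papadimitriou and Peng [PP21] prove hardness on directed networks, using cycles to create choices, as we do. In those games a player responds to the neighbors' actions and may be oversupplied. Here a node depends on the joint outcome of a cascade, and oversupply is forbidden.

Deriving a constant potential from a maximum principle, as in Lemma 3.3, is a classical idea of potential theory. Estimating influence from sampled ancestor sets is standard [BBCL14].

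## 2 Preliminaries

**Information Diffusion.** Let $G=(V,E)$ be a simple directed graph with $n$ nodes and rational edge probabilities $w_{uv}\in(0,1]$. Put $w_{uv}=0$ for non-edges. Each edge is *live* independently with its probability. We write $u\leadsto v$ if there is a live path from $u$ to $v$, possibly of length zero, and let $A_v=\{u:u\leadsto v\}$.

A *seeding* $x\in[0,1]^V$ makes each $v$ a seed independently with probability $x_v$. Node $v$ is *reached* if $A_v$ contains a seed. The probability of this event is $\sigma_v(x)\ge x_v$, and $\sigma(x)=\sum_v\sigma_v(x)$. We define the matrix $W$ by $(Wf)_v=\sum_u w_{uv}f_u$.

**Parity and Approximation.** A seeding is *fair at level* $\gamma$ if $\sigma_v(x)=\gamma$ for all $v$. For an integer $k\ge1$, our problem is
$$\mathrm{opt}=\max\{\sigma(x): x\text{ is fair at some level and }\|x\|_1\le k\}.$$
A seeding is *$\beta$-feasible* if $\|x\|_1\le k$ and $\sigma_u(x)\ge\beta\sigma_v(x)$ for all $u,v$. It is an *$(\alpha,\beta)$-approximation* if also $\sigma(x)\ge\alpha\cdot\mathrm{opt}$.

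**Sure Edges.** An edge of probability $1$ is *sure*, and so is a cycle of such edges. Let $\rho\in(0,1/2]$ be such that all other edges have probability at most $1-\rho$.

Suppose that $\Delta\le1$. A node with a sure in-edge has no other in-edge, and we call it a *follower*. All other nodes are *leaders*. By concavity, $\ln(1-w)\ge\frac{w}{1-\rho}\ln\rho$ for $0\le w\le1-\rho$. Hence
$$\Pr[v\text{ has no live in-edge}]\ge\rho^2\quad\text{for every leader }v.\tag{1}$$

**Tools.** Harris' inequality [Har60] states that two increasing functions of independent Bernoulli variables have nonnegative covariance. The same holds for two decreasing functions. We also use Brouwer's fixed point theorem and the Poincaré–Miranda theorem [Kul97]. The latter states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for every $j$, its $j$-th coordinate is positive on one of the two faces in direction $j$ and negative on the other.

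## 3 Fair Seedings for In-Weight at Most One

Throughout this section, $\Delta\le1$ and $G$ has no sure cycle. We remove the second assumption in Section 5.

**Theorem 3.1.** *Under these assumptions, for every $\gamma\in[0,1)$ there is exactly one fair seeding $x(\gamma)$ at level $\gamma$. It vanishes on followers, is continuous and coordinatewise nondecreasing in $\gamma$, and tends to the indicator vector $x(1)$ of the leaders as $\gamma\to1$. Moreover, $\mathrm{opt}=n\gamma^*$, where*
$$\gamma^*=\max\{\gamma\in[0,1]:\|x(\gamma)\|_1\le k\}\ge\min\{1,k/n\}.$$

**Counting Live Edges.** Consider seedings $x^\circ\le x$. We generate a seed set for $x$ as $S^\circ\cup X$, where $S^\circ$ is drawn from $x^\circ$. The set $X$ of *extra* seeds is drawn independently, with probabilities $e_v=(x_v-x^\circ_v)/(1-x^\circ_v)$, reading $0/0$ as $0$.

Let $R$ be the set reached from $S^\circ$, and let $N$ be the set reached from $X$ but not from $S^\circ$. Put
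$$D_v=\Pr[v\in N]=\sigma_v(x)-\sigma_v(x^\circ),$$
and let $Y_v$ count the live edges from $N$ to $v$.

**Lemma 3.2.** *We have $\mathbb E[Y_v]=(WD)_v$. If $e_v=0$, then the loss $\ell_v=(WD)_v-D_v$ satisfies*
$$\ell_v\ge\Pr[Y_v\ge2]\qquad\text{and}\qquad\ell_v\ge\Pr[Y_v\ge1,\ v\in S^\circ].$$

*Proof.* The event $u\in N$ does not depend on the edges leaving $u$, which gives the expectation. If $e_v=0$ and $v\in N$, then $v$ has a live in-edge from a reached node. That node is not in $R$, since $v\notin R$. So $Y_v-\mathbb 1_{v\in N}$ is nonnegative and has mean $\ell_v$. It is at least $1$ on both events. ∎

**Raising the Level.** Write $x_v=1-e^{-\theta_v}$ and $\theta(A)=\sum_{u\in A}\theta_u$. Then $\sigma_v=1-\mathbb E[e^{-\theta(A_v)}]$, with Jacobian
$$J(\theta)_{vu}=\mathbb E\big[\mathbb 1_{u\in A_v}\,e^{-\theta(A_v)}\big].$$

**Lemma 3.3.** *Let $\theta\in[0,\infty)^V$ vanish on followers. There is a vector $z$ that vanishes on followers and satisfies $J(\theta)z=\mathbf 1$ and $0\le z_v\le1/(1-\sigma_v)$.*

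*Proof.* Note that $J_{vv}=1-\sigma_v>0$. By Brouwer's theorem, the equations
$$z_v=\max\Big\{0,\ 1-\sum_{u\ne v}J_{vu}z_u\Big\}\Big/J_{vv}$$
have a solution in the stated box. It satisfies $(Jz)_v\ge1$, with equality whenever $z_v>0$.

Apply Lemma 3.2 to $\theta$ and $\theta+tz$, divide by $t$, and let $t\to0$. This gives $(Jz)_v\le(WJz)_v$ whenever $z_v=0$. Suppose that the maximum of $Jz$ exceeds $1$. Every maximizer $v$ then has $z_v=0$, and since $\Delta\le1$, all its in-neighbors are maximizers too. Hence $z$ vanishes on all ancestors of $v$, and $(Jz)_v=0$, a contradiction. Thus $Jz=\mathbf 1$.

Finally, let $v$ be a follower with in-neighbor $u$. Then $A_v=A_u\cup\{v\}$, so
$$0=(Jz)_v-(Jz)_u=z_v\,\mathbb E\big[\mathbb 1_{v\notin A_u}e^{-\theta(A_u)}\big].$$
The expectation is positive because there is no sure cycle. ∎

Fix $0<\xi\le a<1/2$ and let $h=\xi a^2/n^2$. Call $z\in[0,1/a]^V$ *admissible at* $\theta$ if it vanishes on followers and $\|J(\theta)z-\mathbf 1\|_\infty\le\xi/2$. The *filling process* starts from $\theta^0=0$. As long as $(t+1)h\le1-2a$, it sets $\theta^{t+1}=\theta^t+hz$ for some $z$ admissible at $\theta^t$. Let $x^t$ be the seeding that corresponds to $\theta^t$.

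**Lemma 3.4.** *At every step, the vector from Lemma 3.3 is admissible. For any admissible choices, $|\sigma_v(x^t)-th|\le\xi th$ for all $v$ and $t$.*

*Proof.* Suppose that the estimate holds at step $t$. Then $\sigma_v(x^t)\le1-a$, which gives the first claim. Since $|1-e^{-s}-s|\le s^2/2$ for $s\ge0$, the next step increases $\sigma_v$ by $h(Jz)_v$ up to an error of $(hn/a)^2/2=h\xi/2$. The increase is therefore within $h\xi$ of $h$. ∎

**Stability.** It remains to show that the filling process misses no fair seeding. We first observe that every leader needs a substantial seeding probability, even if its incoming probabilities sum to one.

**Lemma 3.5.** *Let $a>0$ and $\xi\ge0$, and suppose that all $\sigma_u(x)$ lie in $[\gamma-\xi,\gamma+\xi]\subseteq[a,1-a]$. Then $x_v\ge a^4\rho^2/50-2\xi$ for every leader $v$.*

*Proof.* Let $\Delta_v=\sum_uw_{uv}$, and let $Y$ count the live edges from reached nodes to $v$. Lemma 3.2 with $x^\circ=0$ gives $\mathbb E[Y]\le\Delta_v(\gamma+\xi)$. Since $\sigma_v\le x_v+\mathbb E[Y]-\Pr[Y\ge2]$, we obtain
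$$x_v\ge(1-\Delta_v)a+\Pr[Y\ge2]-2\xi.$$
This suffices if $\Delta_v\le1-\rho/2$. Otherwise, Harris' inequality gives
$$\mathbb E[Y(Y-1)]\ge a^2\sum_uw_{uv}(\Delta_v-w_{uv})\ge3a^2\rho/8.$$
As $Y$ is at most the number of live in-edges of $v$, its factorial moments satisfy $\mathbb E[(Y)_j]\le\Delta_v^j\le1$. The identity $(Y)_2^2=(Y)_4+4(Y)_3+2(Y)_2$ yields $\mathbb E[(Y)_2^2]\le7$. By Cauchy–Schwarz, $\Pr[Y\ge2]\ge(3a^2\rho/8)^2/7\ge a^4\rho^2/50$. ∎

**Lemma 3.6.** *Let $x,x'$ vanish on followers and satisfy the hypothesis of Lemma 3.5 with the same $a,\gamma,\xi$. Then*
$$\|x-x'\|_\infty\le\frac{500\,n^2\sqrt\xi}{a^5\rho^4}.$$

*Proof.* Let $b=a^4\rho^2/100$. We may assume $2\xi\le b$, as otherwise the bound exceeds $1$. Let $x^\circ$ be the coordinatewise minimum of $x$ and $x'$. By Lemma 3.5, $x^\circ_v\ge b$ for all leaders.

Use the notation of Lemma 3.2 for $x^\circ\le x$, and primed notation for $x^\circ\le x'$. Then $|D_v-D'_v|\le2\xi$. Also $D_v\ge e_v\Pr[v\notin R]\ge ae_v$, and likewise $D'_v\ge ae'_v$. Writing $\bar D_v=\max\{D_v,D'_v\}$ and $H=\max_v\bar D_v$, we get $\|x-x'\|_\infty\le H/a$.

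At each node $v$, at least one of $e_v,e'_v$ is zero. Choose such a side, call it *passive at* $v$, and let $\ell_v$ be its loss.

*Step 1: Losses are small upstream of a maximum.* We have $\bar D_v\le(W\bar D)_v-\ell_v+2\xi$. Hence the nonnegative vector $d=H\mathbf 1-\bar D$ satisfies
$$Wd+\ell\le d+2\xi\mathbf 1.\tag{2}$$
Start at a node where $d$ vanishes and follow sure edges backwards to a leader $v$. By (2), $d_v\le2(n-1)\xi$. By symmetry, we may assume that $x$ is passive at $v$. Then
$$H\le D_v+2n\xi.\tag{3}$$
Let $\pi_c=\Pr[c\leadsto v]$. A union bound over paths gives $\pi_c\le\sum_{j<n}(W^j)_{vc}$. Multiplying (2) by $W^j$ and summing over $0\le j<n$, we find
$$\sum_c\pi_c\ell_c\le4n\xi,\qquad\text{and in particular}\qquad\ell_v\le4n\xi.\tag{4}$$

*Step 2: A collision causes a loss on either side.* For a node $p$, let $F_p=\{u\notin R:p\leadsto u\}$. Every live path from $p$ to a node of $F_p$ avoids $R$. Let $K_{pc}$ be the event that $c$ has two live in-edges from $F_p$. We claim that
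$$e_p\Pr[K_{pc}]\le(\ell_c+2\xi)/a.\tag{5}$$
Let $N^*$ be whichever of $N,N'$ belongs to the side passive at $c$. If $p\in N^*$, then $F_p\subseteq N^*$. So Lemma 3.2 gives $\ell_c\ge\Pr[p\in N^*,K_{pc}]$.

The event $R=B$ depends only on $S^\circ$ and on the edges with tail in $B$. Conditioned on it, both $p\in N^*$ and $K_{pc}$ are increasing events in the remaining edges and the extra seeds. They are therefore positively correlated given $R$.

Their conditional probabilities are obtained by requiring the relevant live paths to avoid $B$. This description makes sense for every $B\subseteq V$ and is decreasing in $B$. Since $R$ is increasing in the edges and in $S^\circ$, a second application of Harris' inequality yields
$$\ell_c\ge\Pr[p\in N^*]\Pr[K_{pc}]\ge(ae_p-2\xi)\Pr[K_{pc}].$$
This proves (5).

*Step 3: Bounding $D_v$.* We have $D_v\le\sum_pe_p\Pr[v\in F_p]$, and only leaders $p\ne v$ contribute. Fix such a $p$. Let $B_p$ be the event that $v\in F_p$ and $p$ has no live in-edge. Deleting the in-edges of $p$ preserves $v\in F_p$, so (1) gives $\Pr[B_p]\ge\rho^2\Pr[v\in F_p]$.

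Suppose that $B_p$ holds and $p\in X$. Take a simple live path $\Gamma$ from $p$ to $v$, with last edge $(u,v)$. There are two cases.

- If $v\leadsto u$, follow a live path from $v$ to $u$ until it first meets $\Gamma\setminus\{v\}$, say at $c$. Then $c\ne p$, and the predecessors of $c$ on the two paths are distinct nodes of $F_p$. Thus $K_{pc}$ holds and $c\leadsto v$.
- Otherwise the following event $C$ holds: $v$ has a live in-edge from a node of $N$ to which $v$ has no live path. This event is independent of whether $v\in S^\circ$, so Lemma 3.2 gives $\ell_v\ge b\Pr[C]$.

Now use (4), (5), the bound $\min\{s,t\}\le\sqrt{st}$, and Cauchy–Schwarz:
$$e_p\Pr[B_p]\le\frac{\ell_v}{b}+\sum_c\min\Big\{\pi_c,\frac{\ell_c+2\xi}{a}\Big\}\le\frac{4n\xi}{b}+n\sqrt{\frac{6\xi}{a}}.$$
Summing over $p$ and using (3) gives $H\le500n^2\sqrt\xi/(a^4\rho^4)$. ∎

*Proof of Theorem 3.1.* Let $x$ be fair at a level $\gamma<1$, and let $v$ be a follower with in-neighbor $u$. Then
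$$0=\sigma_v(x)-\sigma_u(x)\ge x_v\Pr[v\notin A_u](1-\gamma)^{n-1},$$
so $x_v=0$. Uniqueness is trivial for $\gamma=0$, and otherwise follows from Lemma 3.6 with $\xi=0$.

For $\gamma<\gamma'<1$, run the filling process with a fixed $a<(1-\gamma')/2$ and let $\xi\to0$. The iterates with indices $\lfloor\gamma/h\rfloor$ and $\lfloor\gamma'/h\rfloor$ are ordered coordinatewise. By Lemma 3.4, their subsequential limits are fair at levels $\gamma$ and $\gamma'$. This proves existence and monotonicity. Continuity follows from uniqueness and compactness.

By (1), every fair seeding satisfies $1-\gamma\ge\rho^2(1-x_v)$ at leaders. Hence $x(\gamma)\to x(1)$, and $x(1)$ is the cheapest fair seeding at level $1$. Finally, $\|x(\gamma)\|_1\le n\gamma$ gives the bound on $\gamma^*$. ∎

## 4 Hardness Results

**Theorem 4.1.** *For every $\eta>0$ there is a constant $\beta\in(0,1)$ such that, for IC instances with singleton communities and $\Delta\le1+\eta$, it is NP-hard to distinguish between the following cases:*

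1. *$\mathrm{opt}\ge n/2$;*
2. *the only $\beta$-feasible seeding is $x=0$.*

*The edge probabilities can be taken from a finite subset of $(0,1)$ that depends only on $\eta$. In particular, unless $\mathrm P=\mathrm{NP}$, these instances admit no polynomial-time $(\alpha,\beta)$-approximation for any $\alpha>0$.*

In a fair seeding all nodes are missed with the same probability, so these probabilities cannot store information. We store it in the probability that two nodes are missed *together*. We build an acyclic stage that transforms this quantity by a map with two fixed points. A ring of such stages then represents a Boolean variable.

### 4.1 Gates and Stages

Fix $w\le\min\{\eta,1\}/6$ such that $1/w$ is an integer. Let $\mu>0$ be a small rational, to be chosen later. The construction has a root $r$ without in-edges.

Each *gadget node* $v$ has a rational parameter $\varphi_v>0$, a *main parent* $m_v$, and $d_v\le6$ *side parents*. Each side edge has probability $w$, and the main edge has probability $1-\mu\varphi_v/(1-w)^{d_v}$. Thus $v$ has no live in-edge with probability $\mu\varphi_v$. Let $Z_v$ be a random set that contains each side parent independently with probability $w$.

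For a seeding $x$ and a nonempty set $T$ of nodes, put
$$y_v=1-x_v,\qquad U(T)=\Pr[\text{no node of }T\text{ is reached}]/\mu.$$
We omit braces in the arguments of $U$. Fairness at level $1-\mu$ means that $U(v)=1$ for all $v$.

We first study an *idealized recursion*, whose error we bound in Section 4.2. It adds nodes one at a time, each after its parents, and sets
$$y_v=\frac1{\varphi_v+\mathbb E\,U(m_v\cup Z_v)},\qquad U(v)=1,\qquad U(T\cup v)=y_v\,\mathbb E\,U(T\cup m_v\cup Z_v)\tag{6}$$
for all nonempty sets $T$ of earlier nodes. We allow $y_v>1$ in this recursion.

For $\tau\in(0,1)$, a *gate* $(m,u;\tau)$ of length $L$ is a chain of gadget nodes $v_1,\dots,v_L$. With $v_0=m$, node $v_j$ has main parent $v_{j-1}$, side parent $u$, and parameter $w(1-\tau)$. The *output* of the gate is $v_L$.

**Lemma 4.2.** *In the recursion (6), if $U(m,u)>\tau$, then $0<y_{v_j}<1$ for all $j$. For any $U(m,u)>0$ and any nonempty set $T$ of nodes preceding the gate,*
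$$\lim_{L\to\infty}U(T\cup v_L)=\frac{\tau}{U(m,u)}\,U(T\cup\{m,u\}).\tag{7}$$
*The convergence is uniform when the values of $U$ on preceding nodes are bounded and $U(m,u)$ is bounded away from zero.*

*Proof.* Let $U_j=U(v_j,u)$. Then $1/y_{v_j}=1+w(U_{j-1}-\tau)$ and $U_j=y_{v_j}U_{j-1}$. Consequently,
$$1/U_j-1/\tau=(1-w\tau)^j\,(1/U_0-1/\tau).$$
So $U_L\to\tau$, and $U_0>\tau$ implies $U_j>\tau$ for all $j$. Iterating (6) gives
$$U(T\cup v_L)=\frac{U_L}{U_0}\Big[(1-w)^LU(T\cup m)+\big(1-(1-w)^L\big)U(T\cup\{m,u\})\Big].\qquad∎$$

Now set
$$p=50/w^2,\qquad\lambda=1-2/p,\qquad\tau=1/2,\qquad\tau_j=\tau\lambda^j,\qquad s=\tau_p.$$
Since $p\ge1800$, we have $0.06<s<0.07$ and $\tau/\lambda<0.51$. A *stage* with input node $i$ consists of the following parts, in this order:

- $p+1$ separate gates $(r,i;\tau)$, with outputs $t_0,\dots,t_p$;
- gates $(c_{j-1},t_j;\tau_j)$ with outputs $c_j$ for $j=1,\dots,p$, where $c_0=t_0$;
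- gates $(c'_{j-1},t_j;\tau_j)$ with outputs $c'_j$ for $j=1,\dots,p$, where $c'_0=t_0$;
- an output node $o$ with main parent $r$, side parents $c_p,c'_p$, and parameter $\varphi_o$.

The *signal* of the stage is $q=U(r,i)$. Start (6) from $U(r)=U(i)=1$ and a signal $q\in[1/4,2]$. All resulting values are positive and continuous in $q$. By Lemma 4.2, the values on sets formed from $r$, $i$, $o$ and gate outputs converge uniformly as $L\to\infty$. We call the results *limit values*, and write $g(q)$ for the limit value of $U(r,o)$.

**Lemma 4.3.** *There are a rational $\varphi_o>0$ and numbers $\tau<q_0<q_1<\tau/\lambda$ with the following properties. The function $g$ is increasing, and $g(q)-q$ is negative on $(q_0,q_1)$ and changes sign at $q_0$ and at $q_1$. On fixed small neighborhoods of $q_0$ and $q_1$, all $y_v$ in the stage lie in $(0,1)$ for all large $L$.*

*Proof.* We compute limit values using (7). First, $U(r,t_j)=\tau$, and for $j\ge1$,
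$$B_j:=U(t_0,\dots,t_j)=U(r,t_0,\dots,t_j)=\tau(\tau/q)^j.$$
By induction on $j\ge1$, for nonempty sets $T$ preceding the gate of $c_1$,
$$U(c_{j-1},t_j)=\tau_{j-1}\,\tau/q,\qquad U(T\cup c_j)=\frac{\tau_j}{B_j}\,U(T\cup\{t_0,\dots,t_j\}).$$
The analogous formulas hold for $c'_j$. Hence every gate satisfies the strict inequality in Lemma 4.2 when $\tau<q<\tau/\lambda$. Moreover, $U(r,c_p)=U(r,c'_p)=s$ and
$$P(q):=U(r,c_p,c'_p)=s^2/B_p=s(\lambda q/\tau)^p.$$
It follows that
$$g(q)=\frac{A(q)}{\varphi_o+A(q)},\qquad\text{where }A(q)=(1-w)^2+2w(1-w)s+w^2P(q).$$
So $g$ is increasing, and $g(q)-q$ has the sign of $\Phi(q)-\varphi_o$, where $\Phi(q)=A(q)(1-q)/q$.

On $[\tau,\tau/\lambda]$ we have $25/36\le A\le1$ and
$$q\,\frac{\Phi'(q)}{\Phi(q)}=\frac{50P(q)}{A(q)}-\frac1{1-q}.$$
At $q=\tau$ we have $P=2s^2<0.01$, so this expression is negative. At $q=\tau/\lambda$ we have $P=s>0.06$, so it is positive. The nonconstant rational function $\Phi$ therefore has a strict local minimum in between, and is strictly monotone just to either side of it. A rational $\varphi_o$ slightly above this minimum gives $q_0$ and $q_1$. Near these points, $y_o=g(q)/A(q)<0.6\cdot36/25<1$. ∎

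### 4.2 Rings

A *ring* consists of $M$ stages arranged cyclically, the output of each being the input of the next. All stages use the same root. From now on, $U$ refers to true probabilities.

**Lemma 4.4.** *Let $I_0,I_1$ be sufficiently short closed intervals centered at $q_0,q_1$, and let $\zeta>0$. Choose $L$ large enough, then $\mu$ small enough, then $M$ large enough, and then $\delta>0$ small enough. The network formed by $r$ and a ring has the following properties.*

*(i) For each $b\in\{0,1\}$, some fair seeding at level $1-\mu$ has all its signals in $I_b$.*

*(ii) Suppose that $|U(v)-1|\le\delta$ for all nodes. Then every signal $q$ lies in $[1/4,\max I_0]\cup[\min I_1,2]$. In its stage, each $U(T)$ with $\emptyset\ne T\subseteq\{r,i,t_0,t_1\}$ is within $\zeta$ of its limit value at $q$.*

*Proof.* We first compare the true probabilities with (6). Assume that $U(r)\le2$. The path of main edges from $r$ to a node stays within that node's stage. A union bound along this path shows that all $U(T)$ are $O(1)$. Here and below, implicit constants may depend on $w$ and $L$, but not on $\mu$ or $M$.

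Let $v$ belong to a stage, and let $T$ consist of nodes preceding $v$, where $r$ and $i$ count as preceding. The set $T\cup v$ is unreached exactly when $v$ is not a seed and, in $G-v$, both $T$ and the tails of the live in-edges of $v$ are unreached.

A path from $v$ to a preceding node must enter the outputs of all other $M-1$ stages through side edges. Such a live path exists with probability at most $(2w)^{M-1}$, which bounds the effect of replacing $G-v$ by $G$. The main edge of $v$ fails with probability $O(\mu)$. This affects the normalized probability by $O(\mu)$, except when $T=\emptyset$ and no in-edge is live, a case that contributes $\varphi_v$. Therefore
$$\begin{aligned}U(v)&=y_v\big(\varphi_v+\mathbb E\,U(m_v\cup Z_v)+\mathrm{err}_{v,\emptyset}\big),\\U(T\cup v)&=y_v\big(\mathbb E\,U(T\cup m_v\cup Z_v)+\mathrm{err}_{v,T}\big)\qquad(T\ne\emptyset).\end{aligned}\tag{8}$$
The errors are continuous in the seeding and have size $O(\mu+3^{-M}/\mu)$. Our order of choices makes them arbitrarily small after $L$ is fixed.

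*(i)* Put $y_r=\mu$ and use the same vector $y$ in every stage. For $q\in I_b$ and $y$ in the unit cube, solve (8) node by node in one stage, as follows. Start from the values $\hat U(r)=\hat U(i)=1$ and $\hat U(r,i)=q$. Freeze the errors at their true values for $y$, and choose each $\hat y_v$ so that $\hat U(v)=1$. This defines continuous functions $\hat y$ and $\hat q=\hat U(r,o)$ of $(q,y)$.

This is a small perturbation of (6). By Lemma 4.3 and compactness, all $\hat y_v$ lie in $(0,1)$, and $\hat q-q$ has opposite signs at the two ends of $I_b$. The Poincaré–Miranda theorem gives a point with $\hat q=q$ and $\hat y=y$.

At this point, $U$ and $\hat U$ satisfy (8) with the same $y$ and the same errors. Let $f=U-\hat U$ and $K=\max\{|f(i)|,|f(r,i)|\}$. Since $f(r)=0$ and $y\le\mathbf 1$, induction gives $|f(T)|\le K$ throughout the stage. The main parent of $o$ is $r$, so
$$\max\{|f(o)|,|f(r,o)|\}\le\Pr[Z_o\ne\emptyset]\,K\le K/3.$$
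By cyclic symmetry and $\hat q=q$, the left side equals $K$. Hence $K=0$ and $U=\hat U$, which proves (i).

*(ii)* Every signal satisfies $q\le U(r)\le2$. At the first node of the gate of $t_0$, (8) and $y_v\le1$ show that $1+w(q-\tau)\ge1$ up to an arbitrarily small error. Thus $q\ge1/4$.

Solving (8) node by node now shows that all values in a stage are arbitrarily close to those of (6), uniformly in $q$. For large $L$, this gives the claim about limit values.

It also shows that consecutive signals $q,q'$ satisfy $q'\le g(q)+\kappa/2$, where $\kappa>0$ is the minimum of $q-g(q)$ on $[\max I_0,\min I_1]$. Suppose that some signal $\bar q$ lies in this interval. Since $g$ is increasing, induction shows that all subsequent signals are at most $\bar q-\kappa/2$. After one turn around the ring, this is a contradiction. ∎

### 4.3 The Reduction

*Proof of Theorem 4.1.* We reduce from 3-SAT with three distinct variables per clause.

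*Variables and clauses.* Take one ring for each variable, all with the same root. The signal $q_1$ stands for true and $q_0$ for false. Fix one stage of each ring. The *port* of the positive literal is the set $\{i\}$ of that stage, and the port of the negative literal is $\{t_0,t_1\}$.

For each clause, add a gadget node $v$ with main parent $r$. Its side parents are the nodes in the ports of its three literals. Clause nodes have no out-edges, so they do not affect the rings, and the first line of (8) holds for them with error $O(\mu)$.

Given that $r$ is not a seed, the rings are independent. Hence, under the hypothesis of Lemma 4.4(ii), $\mathbb E\,U(r\cup Z_v)$ is within $O(\zeta)$ of a product of three factors, with an absolute implicit constant. The factors for positive and negative literals are
$$\Lambda^+(q)=1-w+wq,\qquad\Lambda^-(q)=(1-w)^2+2w(1-w)\tau+w^2\tau^2/q.$$
The first is strictly increasing and the second strictly decreasing. So, among the eight choices of signals from $\{q_0,q_1\}$, the one that falsifies the clause gives the unique smallest product. All eight products are below $1$.

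Choose a rational $\vartheta$ strictly between the smallest product and all the others, and set $\varphi_v=1-\vartheta$. There are only four types of clauses. We can thus choose $I_0,I_1$ so short that this separation holds for all signals in them. We then choose $\zeta$ small compared with the remaining margin, and $L,\mu,M,\delta$ as in Lemma 4.4, with $\mu<\min\{w,1/2\}$ and with $\mu$ and $\delta$ small compared with that margin too.

*Fixing the level.* Add two nodes without in-edges and a third node $u$. The edges from the first two to $u$ have probabilities $1-f$ and $w$, where $f=w\mu/(1-w+w\mu)$. If both are seeded with probability at least $\gamma$, then
$$\sigma_u\ge\gamma\psi(\gamma),\qquad\text{where }\psi(\gamma)=1-f+w-(1-f)w\gamma.$$
The function $\psi$ is strictly decreasing, and $\psi(1-\mu)=1$.

Let $n_0$ be the number of nodes so far. Add $n_1=\lceil2(n_0+1)/(\delta\mu)\rceil$ isolated nodes, and set $k=\lceil(1-\mu)n_1\rceil+n_0$. Choose $\beta<1$ so that $1/\beta-1\le(1-f)w\delta\mu/2$. All constants depend only on $\eta$, the construction has polynomial size, and $\Delta\le1+6w\le1+\eta$.

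*Satisfiable formulas.* Seed $r$ and the rings according to a satisfying assignment, using Lemma 4.4(i). At each clause node, the bracket in the first line of (8) exceeds $1$, so some $y_v\in(0,1)$ gives $U(v)=1$. Seed the isolated nodes and the two in-neighbors of $u$ with probability $1-\mu$, and put $x_u=0$. This seeding is fair at level $1-\mu$ and has $\|x\|_1\le k$. Hence $\mathrm{opt}\ge n/2$.

*Unsatisfiable formulas.* Suppose that $x\ne0$ is $\beta$-feasible, and let $\gamma=\min_v\sigma_v(x)>0$. From $\gamma\psi(\gamma)\le\sigma_u\le\gamma/\beta$ we get $\gamma\ge1-\mu-\delta\mu/2$. The isolated nodes give $n_1\gamma\le k$, so $\gamma\le1-\mu+\delta\mu/2$. As all $\sigma_v$ lie in $[\gamma,\gamma/\beta]$, we conclude that $|U(v)-1|\le\delta$ for every node.

By Lemma 4.4(ii), the signal at the fixed stage of each ring is at most $\max I_0$ or at least $\min I_1$. This defines a truth assignment, which falsifies some clause. By the monotonicity of $\Lambda^\pm$, the bracket in (8) at that clause node $v$ is less than $1-\delta$. Since $y_v\le1$, this contradicts $U(v)\ge1-\delta$. ∎

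The gadgets also show that the structure in Theorem 3.1 fails above the threshold. A ring with its root has two fair seedings at the same level and no sure edge. The three-node gadget has no fair seeding at any level in $(0,1-\mu)$.

## 5 An Approximation Scheme for In-Weight at Most One

**Theorem 5.1.** *Consider IC instances with singleton communities and $\Delta\le1$, in which every edge probability is $1$ or at most $1-\rho$. For $\varepsilon,\delta\in(0,1)$, a randomized algorithm returns a $(1-\varepsilon,1-\varepsilon)$-approximation with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\varepsilon$, $1/\rho$, and $\log(1/\delta)$.*

*Proof. Sure cycles.* Since $\Delta\le1$, sure cycles are disjoint and no other edge enters them. All reach probabilities depend on the seeding of such a cycle $K$ only through $\prod_{v\in K}(1-x_v)$. We can keep this product fixed and concentrate the seeding on one node $v_K$ without increasing $\|x\|_1$.

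Delete the edge entering $v_K$, so that the other nodes of $K$ become the followers on a path starting at $v_K$. Seedings that vanish on these followers have the same reach probabilities before and after the deletion. By Theorem 3.1, the optimum is unchanged. Our output will vanish on followers, so we may assume that there is no sure cycle.

*The algorithm.* Run the filling process with
$$a=\frac{\varepsilon}{8n},\qquad\xi=\Big(\frac{\varepsilon a^5\rho^4}{2000\,n^3}\Big)^2.$$
At each step, average $\mathbb 1_{u\in A_v}e^{-\theta(A_v)}$ over fresh samples of the live edges to obtain an estimate $\tilde J$ of $J(\theta)$. Then use linear programming to find $z\in[0,1/a]^V$ that vanishes on followers and satisfies $\|\tilde Jz-\mathbf 1\|_\infty\le\xi/4$. At the end, let $x^T$ be the last iterate with $\|x^T\|_1\le(1+\varepsilon/4)k$, and output $x=x^T/(1+\varepsilon/4)$.

There are at most $1/h$ steps. By Hoeffding's inequality, $O\big(n^2(\xi a)^{-2}\log(n/(h\delta))\big)$ samples per step make all entries of all estimates accurate to $\xi a/(4n)$ with probability at least $1-\delta$. In that case, the vector from Lemma 3.3 is feasible for each linear program, and every feasible vector is admissible. So Lemma 3.4 applies.

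*The guarantee.* Let $\gamma=th$ be the largest multiple of $h$ that is at most $(1-\varepsilon/4)\gamma^*$. Since $\gamma^*\ge1/n$ and $h\le a$, we have
$$\gamma\ge(1-\varepsilon/2)\gamma^*\qquad\text{and}\qquad2a\le\gamma\le1-2a.$$
Lemma 3.6 gives $\|x^t-x(\gamma)\|_1\le\varepsilon/4$, and Theorem 3.1 gives $\|x(\gamma)\|_1\le k$. Hence $T\ge t$.

Dividing a seeding by $1+\varepsilon/4$ amounts to keeping each seed independently with probability $1/(1+\varepsilon/4)$. A reached node remains reached with at least this probability. Therefore, for every $v$,
$$(1-\varepsilon/4)(1-\xi)\,Th\le\sigma_v(x)\le(1+\xi)\,Th.$$
Thus $x$ is $(1-\varepsilon)$-feasible, and
$$\sigma(x)\ge(1-\varepsilon/4)(1-\xi)(1-\varepsilon/2)\,n\gamma^*\ge(1-\varepsilon)\,\mathrm{opt}.$$
All errors allowed above are inverse polynomial. Tightening the estimates by a constant factor therefore leaves room to round exponentials, directions, and the output to polynomially many bits. ∎

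## 6 Conclusion

For independent seeding in the IC model, individual parity changes character at in-weight one. Up to this value, and apart from sure cycles, the fair seedings of level below one form a single monotone curve. We can follow it in polynomial time when non-sure edge probabilities are at most $1-1/\mathrm{poly}(n)$. Under any larger bound on the in-weight, the parity equations can encode satisfiability.

Tractability does not make parity cheap. The instance with linear price of fairness in [BDG23, Lemma 3.4] has singleton communities and $\Delta=1$.

Our running time has high degree, and we have not implemented the algorithm. Our hard instances have a coverage level and a tolerance $\beta$ close to one. We leave open whether the hardness persists at small coverage levels, and how the best achievable $\beta$ depends on $\Delta-1$.
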